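\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathsf{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\dist}{\mathrm{dist}}
\allowdisplaybreaks

\begin{document}

\title{Joint Perception in the Gray-Wyner Problem:\\ High-Resolution Rate Regions for Sources on Curved Hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
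\maketitle

\begin{abstract}
We study the Gray-Wyner problem when the two reconstructions must look realistic as a pair. The source is a pair of $d$-dimensional vectors, $d\ge2$, with a bounded density on a compact piece of a smooth hypersurface of nonvanishing rotational curvature. An example is a point together with a line through it. Distortion is squared error, perception is squared Wasserstein distance, and common randomness is unlimited. For distortion $D\to0$ and perception level $D^\alpha$ with $1\le\alpha\le2-1/d$, we determine the whole three-rate region to first order in $\log(1/D)$. It is a polyhedron that shrinks strictly as $\alpha$ grows. In particular, without a common message, joint perception changes the exponent of the distortion-rate function, whereas separate perception constraints cost at most a factor of two in distortion. For perfect joint perception we give an inner and an outer bound and show that each is attained to first order: the outer bound by point-hyperplane sources, and the inner bound by almost every analytic perturbation of the hypersurface. The main tool is an entropy inequality of Szemer\'edi-Trotter type whose error per letter does not depend on the blocklength.
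\end{abstract}

\section{Introduction}
Rate-distortion theory~\cite{Shannon} measures a reconstruction by its distance from the source. Blau and Michaeli~\cite{BM} added a perception constraint, which asks the reconstruction to have nearly the distribution of the source, and coding theorems followed in~\cite{TW,Chen}. A basic fact of this rate-distortion-perception (RDP) theory is that perception is cheap under squared error. The decoder can sample from the posterior distribution of the source, which gives perfect perception and at most doubles the distortion~\cite{BM}. Perception therefore never changes the exponent at which distortion decays with rate. The theory has since been extended in many directions, including side information~\cite{HWG} and manifolds~\cite{Wu}.

Motivated by stereo image compression, Yang, Zhang, Yuan and Zhou~\cite{YZYZ} brought perception to the Gray-Wyner network~\cite{GW}, in which two decoders share a common message and each has a private one. For finite alphabets and a separate perception constraint at each decoder, they obtained a single-letter region with the same structure as the classical one. The factor of two also survives in this setting, since each decoder can sample from its own posterior.

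Two views that are realistic separately, however, need not be views of any one scene. To exclude this, one must constrain the \emph{joint} distribution of the reconstructions, and the decoders must then agree on details that neither has received. This is a coordination problem in the broadcast network of Cuff, Permuter and Cover~\cite{CPC}, whose inner and outer bounds do not match in general. Their inner bound is the Zhang-Berger scheme for multiple descriptions~\cite{ZB}, which is now known to be suboptimal for that problem~\cite{BCL}. The converse of~\cite{YZYZ} treats the two decoders one at a time and does not see the cost of their agreement.

In this paper, we determine that cost at high resolution for a class of sources in which the two views obey one smooth constraint $\Phi(X,Y)=0$. This is the situation of two planar images of a point in space. We assume that the constraint has nonvanishing rotational curvature. Theorem~\ref{thm:main} gives the first-order rate region for perception level $D^\alpha$, $1\le\alpha\le2-1/d$, for every such source. Theorem~\ref{thm:perfect} gives the best and the worst possible regions under perfect joint perception. For example, take two planar views, no common message, private rates $R$ and unlimited common randomness. With separate perfect perception the least distortion is $2^{-R+o(R)}$. With perfect joint perception it is $2^{-8R/9+o(R)}$ for a point and a line through it, and $2^{-4R/5+o(R)}$ for a generic constraint. So there is no analogue of the factor of two.

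The reason is that two consistent codebooks must have many incidences, and the number of incidences is limited by theorems such as that of Szemer\'edi and Trotter~\cite{ST}. We build on the Fourier method for such theorems, due to Iosevich, Jorati and {\L}aba~\cite{IJL}, and on its high-low form~\cite{GSW,CPZ}. These results count incidences in a fixed dimension under spacing assumptions. Related entropy inequalities in fixed dimension appear in~\cite{Li,IPQSX}. A coding converse needs a bound for arbitrary codebooks, at every blocklength, and conditioned on an arbitrary common message. Theorem~\ref{thm:entropy} is such a bound, and it is our main technical contribution.

\section{Problem Formulation and Definitions}
\subsection*{Notation}
Logarithms are to base $2$. We write $[a:b]$ for the integers from $a$ to $b$, $[n]=[1:n]$ and $a^+=\max\{a,0\}$. For $j\ge1$, $[x]_j$ is the half-open dyadic cube of side $2^{-j}$, or \emph{$j$-cube}, that contains $x$, and $[x]_0$ is a constant. On sequences, $[\cdot]_j$ acts letter by letter. The quadratic Wasserstein distance is $W_2$. The constant $C$, which may change from line to line, and the constants in $O(\cdot)$ depend only on the source. They never depend on the blocklength or the resolution.

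\subsection{Problem Formulation}
Fix $d\ge2$ and put $m:=d-1$. The source letters $Z_t=(X_t,Y_t)\in\bbR^d\times\bbR^d$, $t\in[n]$, are i.i.d.\ with distribution $P_{XY}$. The encoders produce a common message $S_0$ and private messages $S_1,S_2$. The first decoder reconstructs $X^n$ from $(S_0,S_1)$, and the second reconstructs $Y^n$ from $(S_0,S_2)$. All terminals share an arbitrary random variable $K$ independent of the source. Private randomness can be made part of $K$, so our converses cover it.

\subsection{Definitions}
\begin{definition}
An $(n,M_0,M_1,M_2)$-code consists of encoders $S_i=f_i(X^n,Y^n,K)\in[M_i]$, $i\in[0:2]$, and decoders $\hat X^n=\phi_1(S_0,S_1,K)$ and $\hat Y^n=\phi_2(S_0,S_2,K)$. We write $\hat Z_t=(\hat X_t,\hat Y_t)$.
\end{definition}

\begin{definition}
A triple $(R_0,R_1,R_2)$ is $(D,P)$-achievable if there is a sequence of codes with $\limsup_n\frac1n\log M_i\le R_i$ for $i\in[0:2]$ and
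\begin{align}
&\frac1n\sum_{t\in[n]}\bbE\|X_t-\hat X_t\|^2\le D,\qquad \frac1n\sum_{t\in[n]}\bbE\|Y_t-\hat Y_t\|^2\le D,\label{eq:dist}\\
&W_2^2\big(P_{XY},P_{\hat X_t\hat Y_t}\big)\le P,\qquad t\in[n].\label{eq:perc}
\end{align}
The closure of the set of these triples is $\calR(D,P)$. The region $\calR_{\rm sep}(D)$ is defined in the same way with \eqref{eq:perc} replaced by the separate constraints $P_{\hat X_t}=P_X$ and $P_{\hat Y_t}=P_Y$.
\end{definition}

Thus $P=0$ means perfect joint perception and $P=\infty$ means no perception constraint. The separate constraints are the strictest ones of the type used in~\cite{YZYZ}.

We study $D\to0$, as in the theory of rate-distortion dimension~\cite{KD}, and put $L:=\frac12\log\frac1D$. For regions that depend on $D$, we write $\mathcal A\preceq\mathcal B$ if
\begin{align}
\mathcal A+C\sqrt{L\log L}\,(1,1,1)\subseteq\mathcal B
\end{align}
for all small $D$, and $\mathcal A\doteq\mathcal B$ if also $\mathcal B\preceq\mathcal A$. The rates are of order $L$, so $\doteq$ means equality to first order.

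\section{Main Results}
\subsection{Preliminaries}
The first assumption says that the two views obey one constraint and are otherwise spread out.
\begin{assumption}\label{as:1}
There are a smooth function $\Phi:\bbR^{2d}\to\bbR$ and a compact set $\calZ\subseteq\{\Phi=0\}$ on which neither $\nabla_x\Phi$ nor $\nabla_y\Phi$ vanishes. The distribution $P_{XY}$ is supported on $\calZ$ and has a bounded density with respect to surface measure.
\end{assumption}

The second is the rotational curvature condition of Phong and Stein~\cite{PS}.
\begin{assumption}\label{as:2}
At every point of $\calZ$,
\begin{align}
\mathcal M(x,y):=\det\begin{pmatrix}\Phi&\nabla_y\Phi^{\sf T}\\ \nabla_x\Phi&\nabla^2_{xy}\Phi\end{pmatrix}\ne0.
\end{align}
\end{assumption}

Assumption~\ref{as:2} holds for the distance constraint $\|x-y\|^2=1$. For a bilinear constraint $\Phi=(1,x)^{\sf T}\mathbf F(1,y)$ we have $\mathcal M=\det\mathbf F$. Our main example is the \emph{point-hyperplane} constraint
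\begin{align}
\Phi_{\rm lin}(x,y):=u'-\langle u,v\rangle-v',\qquad x=(u,u'),\ y=(v,v')\in\bbR^m\times\bbR,
\end{align}
which says that $x$ lies on the hyperplane with slope $v$ and intercept $v'$. For $d=2$ it describes two images $(u,u')$ and $(v,u'-uv)$ of a scene point $(u,u',v)$, the second taken by a line-scan camera that tilts as it moves. Two pinhole cameras give a singular $\mathbf F$ and do not satisfy Assumption~\ref{as:2}. We return to this case below.

Near each of its points, $\calZ$ lies in a Lipschitz graph of one coordinate of $y$ over the other $2d-1$ coordinates, and likewise for one coordinate of $x$. By compactness, Assumption~\ref{as:1} gives the following facts for $1\le s\le\ell$, also with $X$ and $Y$ exchanged.
\begin{enumerate}
\item[(F1)] The $2^{-\ell}$-neighborhood of $\calZ$ meets at most $C2^{(2d-1)\ell}$ $\ell$-cubes, and at most $C2^{(2d-1)(\ell-s)}$ of those inside a given $s$-cube.
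\item[(F2)] Given $[X]_\ell$, the cube $[Y]_\ell$ takes at most $C2^{m\ell}$ values.
\item[(F3)] $\Pr\{X\in\mathcal A,Y\in\mathcal B\}\le C\epsilon^m\,\mathrm{vol}(\mathcal A)$ for every Borel set $\mathcal A$ and every cube $\mathcal B$ of side $\epsilon$.
\end{enumerate}
In particular, $X$ has a bounded density, and
\begin{align}
H([Z]_\ell)=(2d-1)\ell+O(1),\qquad H([X]_\ell)=d\ell+O(1).\label{eq:dims}
\end{align}

All our regions belong to one family. Put $\kappa^*:=2-1/d$ and, for $\kappa\ge0$, define
\begin{align}
\calG_\kappa:=\Big\{(r_0,r_1,r_2)\in[0,\infty)^3:\ r_0+r_1\ge d,\ \ r_0+r_2\ge d,\ \ r_0+r_1+r_2\ge2d-1+\kappa\Big(1-\frac{r_0}{d}\Big)^+\Big\}.
\end{align}
The region $\calG_0$ is the cut-set bound. For $\kappa\ge1$, a point lies in $\calG_\kappa$ exactly when it dominates a convex combination of
\begin{align}
(0,d,m+\kappa),\quad(0,m+\kappa,d),\quad(d,0,m),\quad(d,m,0),\quad(2d-1,0,0).\label{eq:corners}
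\end{align}

\subsection{Results and Discussions}
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $\calR(D,\infty)\doteq\calR_{\rm sep}(D)\doteq L\calG_1$, and for every $\alpha\in[1,\kappa^*]$,
\begin{align}
\calR(D,D^\alpha)\doteq L\calG_\alpha.
\end{align}
\end{theorem}

Up to $\alpha=\kappa^*$, the region is thus the same for all sources in the class. At perfect perception it depends on $\Phi$.

\begin{theorem}\label{thm:perfect}
Let the source satisfy Assumptions~\ref{as:1} and~\ref{as:2}.
\begin{enumerate}
\item[(i)] For $0\le P\le D^{\kappa^*}$, we have $L\calG_d\preceq\calR(D,P)\preceq L\calG_{\kappa^*}$.
\item[(ii)] If $\Phi=\Phi_{\rm lin}$, then $\calR(D,P)\doteq L\calG_{\kappa^*}$ for $0\le P\le D^{\kappa^*}$.
\item[(iii)] Fix a smooth $\Phi_0$ and $\varepsilon>0$, and let $\Phi_\xi(z):=\Phi_0(z)+\varepsilon\sum_\beta\xi_\beta z^\beta/\beta!$, where $\beta$ ranges over all multi-indices and the $\xi_\beta$ are i.i.d.\ uniform on $[-1,1]$. For almost every $\xi$, every such source with $\Phi=\Phi_\xi$ has $\calR(D,0)\doteq L\calG_d$.
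\end{enumerate}
\end{theorem}

If $\Phi_0$ carries a source that satisfies the assumptions, then so does $\Phi_\xi$ for small $\varepsilon$, by the implicit function theorem. The converses, except that of (iii), rest on the following inequality.

\begin{theorem}\label{thm:entropy}
Let $\Phi$ and $\calZ$ satisfy Assumptions~\ref{as:1} and~\ref{as:2}. There is a constant $C$ such that the following holds for all $n\ge1$, all integers $\ell\ge C$ and all $\kappa\in[1,\kappa^*]$. If $(A^n,B^n)$ takes finitely many values and $\dist((A_t,B_t),\calZ)\le2^{-\kappa\ell}$ for every $t\in[n]$, then
\begin{align}
I(A^n;B^n)\ge\frac{\kappa}{d}\Big(H\big([A^n]_\ell,[B^n]_\ell\big)-mn\ell\Big)-Cn\sqrt{\ell\log\ell}.\label{eq:entropy}
\end{align}
\end{theorem}

Achievability is proved in Section~\ref{sec:ach}, the converses in Appendix~\ref{app:conv}, and Theorem~\ref{thm:entropy} in Appendix~\ref{app:entropy}. The schemes resample the source inside a small cube. For Theorem~\ref{thm:perfect}(ii), the codebooks are lattice points and hyperplanes with rational slopes. To prove Theorem~\ref{thm:entropy}, we split the incidence count by frequency in every letter. This bounds the mutual information from below in terms of the marginal entropies at all scales. The marginal entropies are in turn bounded from below in terms of the mutual information, and the two bounds combine at the worst scale.

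We make the following remarks. Firstly, let $d=2$. To first order, the sum-rate constraint for $R_0\le2L$ reads
\begin{align*}
6R_0+4R_1+4R_2&\ge16L&&\text{for separate perception},\\
7R_0+4R_1+4R_2&\ge18L&&\text{for perfect joint perception and }\Phi_{\rm lin},\\
8R_0+4R_1+4R_2&\ge20L&&\text{for perfect joint perception and generic }\Phi.
\end{align*}
Setting $R_0=0$ and $R_1=R_2$ gives the exponents in the introduction. In the generic case it is optimal to send both views of each letter to one of the decoders. For every $d$, the cost of joint perception falls linearly with the common rate and vanishes when $R_0=dL$, that is, when the common message can carry one whole view.

Secondly, for $n=1$, $d=2$ and $\kappa=3/2$, Theorem~\ref{thm:entropy} says that $N_1$ points and $N_2$ lines can have incidences in $2^{3\ell}$ distinct $\ell$-cubes only if $(N_1N_2)^{2/3}\ge2^{3\ell-o(\ell)}$. This is the main term of the Szemer\'edi-Trotter bound. So block coding does not improve on the planar exponent. For $\kappa=1$, \eqref{eq:entropy} corresponds to the classical $L^{(d+1)/d}\to L^{d+1}$ estimate for Radon transforms~\cite{Stein}.

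Thirdly, the theorems also hold for the stronger block constraint $\frac1nW_2^2(P_{XY}^n,P_{\hat X^n\hat Y^n})\le P$ in place of \eqref{eq:perc}. Indeed, our codes have independent output letters, and our converses use only the average of $\bbE\,\dist^2(\hat Z_t,\calZ)$.

Fourthly, Assumption~\ref{as:2} cannot be dropped. For rectified pinhole stereo, $\Phi=x_1-y_1$, the views share a coordinate. Then $\calR(D,0)\doteq L\calG_0$, as shown at the end of Section~\ref{sec:ach}, and joint perception is free to first order.

Finally, the effect is not confined to singular distributions. It appears for sources with a density on $\bbR^{2d}$ when the noise is small compared with the distortion.
\begin{corollary}\label{cor:noisy}
Let $Z$ satisfy Assumptions~\ref{as:1} and~\ref{as:2}, fix $\alpha\in(1,\kappa^*]$, and let $\Xi$ be independent of $Z$ and uniform on $[-1,1]^{2d}$. The source $Z'=Z+D^{\alpha/2}\Xi$ has $\calR(D,0)\doteq L\calG_\alpha$.
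\end{corollary}

\section{Achievability Proof of Theorems~\ref{thm:main} and~\ref{thm:perfect}}\label{sec:ach}
The regions are convex by time sharing. Private bits can be moved to the common link, and common bits can be moved to both private links. It therefore suffices to reach the first four points of \eqref{eq:corners}, multiplied by $L$, to within $O(\log L)$. We describe the first and the third, and the other two follow by exchanging $X$ and $Y$. Throughout this section, $\ell=\lceil L\rceil+C$ with $C$ large.

\subsubsection{Reduction to One Letter}
Consider a scheme for a single letter with integer messages $S_0,S_1,S_2$ of finite entropy, bounded output $\hat Z$, and $\bbE\|Z-\hat Z\|^2\le D/2$. Run it independently on $n$ letters and send the index of each message sequence in its typical set. Let $\mathcal E$ be the event that some sequence is atypical. On $\mathcal E$, send a reserved symbol on both private links. The decoders then output the two halves of a fresh sample, stored in $K$, from the conditional distribution of $\hat Z^n$ given $\mathcal E$. The output remains exactly i.i.d., and the distortion grows by $O(\Pr\{\mathcal E\})\to0$. Hence $(H(S_0),H(S_1),H(S_2))$ is achievable with the same output distribution.

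We deliver samples by rejection sampling from $K$, a standard device in channel simulation~\cite{HJMR,TW}. Suppose that the encoder knows a target distribution whose density is at most $\Lambda$ with respect to a reference distribution known to the decoder. The index $T$ of the first accepted reference sample has mean $\Lambda$. If $\Lambda$ is random, then $\bbE\log T\le\bbE\log\Lambda$, and the Elias code for the integers gives
\begin{align}
H(T)\le\bbE\log\Lambda+2\log(1+\bbE\log\Lambda)+O(1).\label{eq:rej}
\end{align}

\subsubsection{Coding Scheme for General Sources}
Let $c=[Z]_\ell$ and let $p(c)$ be its probability. Let $\rho(x,c)$ be the joint density of $X$ and $[Z]_\ell$. By (F3), $\rho\le C2^{-m\ell}$. By (F2), the set $\{\rho>0\}$ has measure at most $C2^{m\ell}$, so Jensen's inequality gives
\begin{align}
\bbE\log\frac1{\rho(X,[Z]_\ell)}\le m\ell+O(1).\label{eq:rho}
\end{align}
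The target $(\hat X,\hat Y)$ is a fresh sample of the source conditioned on the cube $c$. It has distribution $P_{XY}$ and lies within $C2^{-\ell}$ of $Z$.

The encoder first delivers $\hat X\sim P_{X|c}$, using the uniform reference distribution on a fixed box. We may take $\Lambda=C2^{-m\ell}/p(c)$, so $\bbE\log\Lambda\le d\ell+O(1)$ by \eqref{eq:dims}. There are two ways to continue.
\begin{enumerate}
\item[(a)] Send the index of $\hat X$ on the common link. Deliver $\hat Y\sim P_{Y|X=\hat X,c}$ on the second private link, with reference $P_{Y|X=\hat X}$ and $\Lambda=C/\rho(\hat X,c)$. By \eqref{eq:rej} and \eqref{eq:rho}, this reaches $(d,0,m)L$ with perfect joint perception.
\item[(b)] Send the index of $\hat X$ on the first private link. On the second, deliver $\hat Y+\epsilon\Xi_2$, where $\Xi_2$ is uniform on $[-1,1]^d$, with the uniform reference on a fixed box. By (F3), the target density given $(\hat X,c)$ is at most $C\epsilon^{m-d}/\rho(\hat X,c)$. The rates are $(0,\,dL,\,mL+\log\frac1\epsilon)$, and the perception level is at most $d\epsilon^2$. Taking $\epsilon=D^{\alpha/2}/C$ reaches $(0,d,m+\alpha)L$ with $P=D^\alpha$.
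\end{enumerate}
Together, (a) and (b) give $L\calG_\alpha\preceq\calR(D,D^\alpha)$. Applying the first step to $X$ and to $Y$ separately reaches $(0,d,d)L$ with the correct marginals, and with (a) this gives $L\calG_1\preceq\calR_{\rm sep}(D)$. Moving the common message of (a) to both private links reaches $(0,d,m+d)L$, which gives $L\calG_d\preceq\calR(D,0)$.

For Corollary~\ref{cor:noisy}, the encoder draws $Z$ from its conditional distribution given $Z'$ and uses (a) or (b) with $\epsilon=D^{\alpha/2}$. A decoder whose output does not yet contain the noise adds it. The output has the distribution of $Z'$, and the noise contributes only $o(D)$ to the distortion because $\alpha>1$.

\subsubsection{Codebook Generation for Point-Hyperplane Sources}
The codebooks are a randomized version of the lattice example for the Szemer\'edi-Trotter theorem~\cite[Ch.~4]{Matousek}. Let $q=2^\ell$ and $\bar q=\lceil q^{1/d}\rceil$. The source is determined by $(u,u',v)$, which has a bounded density $f$ supported in a box $[-w,w]^{2d-1}$.

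Consider the fractions $\bp/j\in[0,1]^m$ with $\bp\in\bbZ^m$ and $j\in[\bar q^m]$. Let $\calV$ be a maximal subset of them that is $1/q$-separated in the maximum norm. We claim that
\begin{align}
q^m/C\le|\calV|\le Cq^m.\label{eq:V}
\end{align}
The upper bound is clear. By Dirichlet's approximation theorem, every $v\in[0,1]^m$ satisfies $\|jv-\bp\|_\infty\le1/\bar q$ for one of these fractions. For a fixed $j$, such $v$ fill a volume of at most $(2/\bar q)^m$. So outside a set of volume $1/2$ we have $j>\bar q^m/2^d$, and then $\|v-\bp/j\|_\infty\le2^d/q$. Hence cubes of side $C/q$ around the points of $\calV$ cover volume $1/2$, which proves \eqref{eq:V}.

Draw $\omega$ uniformly from $[-w-1,w]^m$ and, independently, $(\zeta,\zeta')$ uniformly from $[0,1/q)^m\times[0,1/q)$. Put
\begin{align}
\mathcal C:=\big\{(u,u',v):\ (u,\,u'-\langle\omega,u\rangle)\in(\zeta,\zeta')+q^{-1}\bbZ^d,\ \ v\in\omega+\calV\big\}.
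\end{align}
Each $\ell$-cube contains at most one element of $\mathcal C$. The expected number of elements in a Borel subset of the box is $\lambda$ times its volume, where $\lambda=q^d|\calV|/(2w+1)^m\ge q^{2d-1}/C$. The common randomness contains independent copies $\mathcal C_1,\mathcal C_2,\ldots$ of $\mathcal C$.

\subsubsection{Perception and Rate Analysis}
Let $c$ now be the $\ell$-cube of the source triple $(u,u',v)$, and $p(c)$ its probability. In round $i$, if $\mathcal C_i$ has an element in $c$, the encoder accepts it with probability $f/\|f\|_\infty$, evaluated at that element. The accepted element has the distribution of the source conditioned on $c$. So the joint perception is perfect and the error is $O(1/q)$. A round succeeds with probability $\lambda p(c)/\|f\|_\infty$, and $H(c)\le(2d-1)\ell+O(1)$. By \eqref{eq:rej}, the successful round $T$ has $H(T)=O(1)$. It is sent on both private links.

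Given $T$, the accepted point $(u,u')$ is one of $O(q^d)$ candidates, and the slope $v=\omega+\bp/j$ is one of $O(q^m)$. Given the slope, the intercept satisfies
\begin{align}
v'=\big(u'-\langle\omega,u\rangle\big)-\langle u,\bp/j\rangle\ \in\ \zeta'-\langle\zeta,\bp/j\rangle+(jq)^{-1}\bbZ.
\end{align}
It is bounded, so it is one of $O(q\bar q^m)$ candidates. Since $1+m/d=\kappa^*$, we reach $(0,d,m+\kappa^*)L$. The roles of $X$ and $Y$ can be exchanged, because $(v,v')$ lies on the hyperplane with slope $-u$ and intercept $u'$. With (a), this gives $L\calG_{\kappa^*}\preceq\calR(D,0)$ for $\Phi_{\rm lin}$ and completes the achievability proof.

For $\Phi=x_1-y_1$, use the same procedure with $\mathcal C$ a uniformly shifted copy of $q^{-1}\bbZ^{2d-1}$, and send the shared coordinate on the common link. This reaches $(1,m,m)L$, and moving bits between links gives all of $L\calG_0$. The matching cut-set bounds in Appendix~\ref{app:conv} use only Assumption~\ref{as:1}.

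\section{Conclusion}
For sources on curved hypersurfaces and unlimited common randomness, we found the first-order Gray-Wyner region under a joint perception constraint $D^\alpha$ with $1\le\alpha\le2-1/d$, and the two extreme regions under perfect joint perception. Making two reconstructions consistent can cost a fixed fraction of the rate, although making each one realistic costs nothing to first order. We did not determine the region for a general $\Phi$ when $\alpha>2-1/d$. For $\|x-y\|^2=1$ at perfect perception, this is a version of the unit distance problem. Limited common randomness and constraints of higher codimension also remain open.

\appendices
\section{Converse Proof of Theorems~\ref{thm:main} and~\ref{thm:perfect}}\label{app:conv}
\subsection{The Outer Bound $\calG_\kappa$}
Fix $\kappa\in[1,\kappa^*]$ and a code, of any blocklength, that satisfies \eqref{eq:dist} and
\begin{align}
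\frac1n\sum_{t\in[n]}\bbE\,\dist^2(\hat Z_t,\calZ)\le2D^\kappa.\label{eq:near}
\end{align}
Condition \eqref{eq:near} follows from \eqref{eq:perc} when $P\le D^\kappa$. For $\kappa=1$ it follows from \eqref{eq:dist} alone. Let $\ell=\lfloor L-\log L\rfloor$ and
\begin{align}
\calI:=\big\{t\in[n]:\ \|Z_t-\hat Z_t\|\le2^{-\ell},\ \ \dist(\hat Z_t,\calZ)\le2^{-\kappa\ell}\big\}.
\end{align}
Markov's inequality gives $\bbE[n-|\calI|]\le4n/L^2$, and $H(\calI)\le n$. For $t\in\calI$, the cube $[Z_t]_\ell$ equals or is adjacent to $[\hat Z_t]_\ell$. For other $t$, it can be described with $O(\ell)$ bits. Hence
\begin{align}
H\big([Z^n]_\ell\,\big|\,[\hat Z_\calI]_\ell,\calI\big)=O(n),\qquad H\big([X^n]_\ell\,\big|\,[\hat X_\calI]_\ell,\calI\big)=O(n).\label{eq:fano}
\end{align}
Since $K$ is independent of the source, \eqref{eq:dims} and \eqref{eq:fano} give $\log(M_0M_1)\ge dn\ell-O(n)$, and likewise for $M_0M_2$. With $V:=(K,S_0,\calI)$, they also give
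\begin{align}
H\big([\hat Z_\calI]_\ell\,\big|\,V\big)\ge(2d-1)n\ell-\log M_0-O(n).\label{eq:HZ}
\end{align}
Given $V$, the sequence $\hat X_\calI$ is a function of $S_1$, and $\hat Y_\calI$ is a function of $S_2$. Therefore
\begin{align}
\log(M_0M_1M_2)&\ge\log M_0+H(\hat Z_\calI|V)+I(\hat X_\calI;\hat Y_\calI|V)\\
&\ge(2d-1)n\ell+I(\hat X_\calI;\hat Y_\calI|V)-O(n)\label{eq:c1}\\
&\ge(2d-1)n\ell+\kappa\Big(n\ell-\frac{\log M_0}{d}\Big)^+-O\big(n\sqrt{\ell\log\ell}\big),\label{eq:c2}
\end{align}
where \eqref{eq:c1} follows from \eqref{eq:HZ}, and \eqref{eq:c2} follows from \eqref{eq:HZ} and Theorem~\ref{thm:entropy}, applied for each value of $V$ with blocklength $|\calI|\le n$. Since $\ell=L-O(\log L)$, this proves the converses of Theorem~\ref{thm:main} and Theorem~\ref{thm:perfect}(i) and (ii).

For Corollary~\ref{cor:noisy}, take a code for $Z'$ with perfect joint perception and let the encoder add the noise itself. This is a code for $Z$ with distortion at most $CD$ and perception level at most $(CD)^\alpha$, so Theorem~\ref{thm:main} applies.

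\subsection{Generic Constraints}
For finite sets $\mathcal A,\mathcal B\subset\bbR^d$, the \emph{incidence graph} joins $x\in\mathcal A$ to $y\in\mathcal B$ when $\Phi_\xi(x,y)=0$. We claim that for almost every $\xi$, every incidence graph with $v$ vertices has at most $dv$ edges. This is a dimension count, in the spirit of the work on typical norms in~\cite{ABS}.

Fix a bipartite graph with $v$ vertices and $e>dv$ edges. Condition on the coefficients $\xi_\beta$ of degree at least $e$, and let $M$ be the number of remaining coefficients. Consider placements of the vertices in $\bbR^d$ that are injective on each side. The edges then give $e$ distinct points of $\bbR^{2d}$, and polynomials of degree less than $e$ can take arbitrary values at these points. So the $e$ equations $\Phi_\xi=0$ define a smooth manifold of dimension $dv+M-e<M$ in the space of placements and coefficients. Its projection to the coefficients has measure zero. There are countably many graphs, and the claim follows.

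Every subgraph of an incidence graph thus has a vertex of degree at most $2d$. By removing such vertices one at a time, we orient the edges so that every out-degree is at most $2d$.

Now take a code with $P=0$, so that $\hat Z_t\in\calZ$ almost surely, and define $\ell$ and $\calI$ as above with $\kappa=1$. For each $t$ and each value of $K$, orient the incidence graph of the finitely many possible outputs of the two decoders at time $t$. Let $U_t$ record which endpoint of the edge $\hat Z_t$ is its tail, and the rank of this edge among those leaving the tail. Then $H(U^n)\le n\log(4d)$. Let $\calJ$ be the set of $t$ for which the tail is $\hat X_t$.

Given $(K,S_0,S_1,U^n,\calI)$, we know $\hat Z_t$ for $t\in\calJ$. For $t\in\calI\setminus\calJ$, the cube $[Z_t]_\ell$ has at most $C2^{m\ell}$ possible values, by (F2). As before, it follows that
\begin{align}
\log(M_0M_1)&\ge(2d-1)n\ell-m\ell\,\bbE[n-|\calJ|]-O(n),\\
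\log(M_0M_2)&\ge(2d-1)n\ell-m\ell\,\bbE|\calJ|-O(n),
\end{align}
where the second line is symmetric to the first. Adding them gives $2R_0+R_1+R_2\ge(3d-1)\ell-O(1)$. Together with the cut-set bounds, this is the outer bound $L\calG_d$.

\section{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}
Put
\begin{align}
N:=\lfloor\kappa\ell\rfloor,\qquad k:=\big\lceil\sqrt{\ell/\log\ell}\,\big\rceil,\qquad\Delta:=n\sqrt{\ell\log\ell},
\end{align}
so that $nk\log N$ and $nN/k$ are both $O(\Delta)$. Fix a smooth, compactly supported $\chi:\bbR^{2d}\to[0,1]$ that equals $1$ near $\calZ$ and on whose support $\mathcal M\ne0$. Fix $j_0\ge1$ such that $\chi=1$ within distance $(1+\sqrt{2d})2^{-j_0}$ of $\calZ$.

A \emph{scale vector} is an element $\bs\in[0:N]^n$. We order scale vectors letter by letter and write $|\bs|=\sum_ts_t$ and $[x^n]_\bs=([x_t]_{s_t})_{t\in[n]}$. The level sets of $[\cdot]_\bs$ are \emph{$\bs$-cells}. Given thresholds $\bb\in[j_0:\ell]^n$, call $\bs$ \emph{admissible} if for each $t$ either $s_t=0$ or $s_t>b_t$. For admissible $\ba$, let $\calS(\bb,\ba)$ be the set of admissible $\bs\le\ba$. It is a product set and contains $\mathbf 0$. Define
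\begin{align}
\psi(\bs):=\sum_{t\in[n]}(s_t-b_t)^+,\qquad g(\bs):=2\psi(\bs)+m|\bs|.
\end{align}

Let $\imath_A(\bs)$ be the self-information of $[A^n]_\bs$, that is, minus the logarithm of the probability of its realized value. Define $\imath_B(\bs)$ in the same way, and $\imath_{AB}(\bs)$ for the pair. Put
\begin{align}
\jmath(\bs):=\imath_A(\bs)+\imath_B(\bs)-\imath_{AB}(\bs),\qquad F(\bb,\ba):=\min_{\bs\in\calS(\bb,\ba)}\big(\imath_A(\bs)+\imath_B(\bs)-g(\bs)\big).
\end{align}
These are random variables. We say that an event holds \emph{typically} if its probability is $1-O(1/\ell)$. Markov's inequality and the union bound give the following principle.
\begin{enumerate}
\item[(U)] If each of $2^{O(\Delta)}$ random variables $\Omega$ satisfies $\bbE2^\Omega\le2^{O(\Delta)}$, then typically all of them are at most $C\Delta$.
\end{enumerate}

\subsection{Counting Incidences}
We use H\"ormander's theorem~\cite{Hormander}, \cite[Ch.~IX]{Stein}. Let $\Psi$ be real and smooth on $\bbR^p\times\bbR^p$. Let $h$ be smooth and supported in a fixed compact set on which the mixed Hessian of $\Psi$ is nonsingular. Then for $\lambda\ge1$, the operator with kernel $e^{i\lambda\Psi}h$ has norm at most $C\lambda^{-p/2}$ on $L^2(\bbR^p)$. The constant depends on $h$ only through bounds on finitely many derivatives.

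Let $\vartheta\ne0$ be real, even, smooth and supported in $[-\frac12,\frac12]$. Put $\hat\varphi(\lambda)=e^{-|\lambda|}(\vartheta*\vartheta)(\lambda)$ and $\varphi(u)=\int\hat\varphi(\lambda)e^{i\lambda u}d\lambda$. Then $\hat\varphi$ is supported in $[-1,1]$ and is smooth with bounded derivatives off the origin. The function $\varphi$ is the convolution of $(1+u^2)^{-1}$ with a nonzero, nonnegative Schwartz function, so it lies between two positive multiples of $(1+u^2)^{-1}$.

For measures $\mu,\nu$ on $(\bbR^d)^n$ of mass at most one, define the smoothed incidence count
\begin{align}
Q(\bs):=\iint\prod_{t:s_t>0}\chi(x_t,y_t)\,\varphi\big(2^{s_t}\Phi(x_t,y_t)\big)\,d\mu(x^n)\,d\nu(y^n).
\end{align}
Let $\mu^*(\bs)$ and $\nu^*(\bs)$ be the largest masses of an $\bs$-cell.

\begin{lemma}\label{lem:HL}
Let $\ba$ be admissible. If $\mu^*(\bs)\nu^*(\bs)\le2^{\gamma-g(\bs)}$ for all $\bs\in\calS(\bb,\ba)$, then $Q(\ba)\le2^{\gamma/2-\psi(\ba)+O(\Delta)}$.
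\end{lemma}

\begin{proof}
We first treat one letter, with threshold $b$ and scale $a>b$. Let $\eta_0$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and let $\eta(\lambda)=\eta_0(\lambda)-\eta_0(2\lambda)$. Then $2^a\chi\,\varphi(2^a\Phi)=G_0+\sum_{j=b+1}^aG_j$, where
\begin{align}
G_0=\chi\int\hat\varphi(2^{-a}\lambda)\eta_0(2^{-b}\lambda)e^{i\lambda\Phi}d\lambda,\qquad G_j=2^j\chi\int\hat\varphi(2^{j-a}\tau)\eta(\tau)e^{i2^j\tau\Phi}d\tau.
\end{align}
The function $\eta$ is supported on $\frac12\le|\tau|\le2$. A direct estimate for $G_0$ and two integrations by parts for $G_j$ give
\begin{align}
|G_0|\le C2^b,\qquad|G_j|\le C2^j\chi\,\varphi(2^j\Phi).\label{eq:point}
\end{align}

Let $\mathsf D_j$ be the product of the operators $1-4^{-j}\partial^2$ over all $2d$ variables. Its fundamental solution is $J_j(x)J_j(y)$, where $J_j(x)=\prod_{i\in[d]}2^{j-1}e^{-2^j|x_i|}$ is a probability density. So $G_j=(J_j\otimes J_j)*\mathsf D_jG_j$. We claim that, as kernels of operators on $L^2(\bbR^d)$,
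\begin{align}
\|\mathsf D_0G_0\|\le C2^{(4d+1)N},\qquad\|\mathsf D_jG_j\|\le C2^{-jm/2}.\label{eq:norm}
\end{align}
The first bound holds because that kernel is supported in the support of $\chi$ and is at most $C2^{(4d+1)b}$ in absolute value. For the second, write $\mathsf D_jG_j=2^j\int e^{i2^j\tau\Phi}h(x,y,\tau)\,d\tau$. The amplitude $h$ is supported where $\chi$ and $\eta$ are, and its derivatives are bounded uniformly in $j\le a$. Take a smooth $\varrho$ supported in $[1,2]$ with integral one, and substitute $\tau=\sigma\sigma'$ to get
\begin{align}
\mathsf D_jG_j(x,y)=2^j\iint e^{i2^j\sigma\sigma'\Phi(x,y)}h(x,y,\sigma\sigma')\,\sigma\varrho(\sigma)\,d\sigma\,d\sigma'.
\end{align}
The mixed Hessian of $\sigma\sigma'\Phi(x,y)$ in $(\sigma,x)$ and $(\sigma',y)$ has determinant $(\sigma\sigma')^d\mathcal M(x,y)\ne0$. Apply H\"ormander's theorem with $p=d+1$ to the functions $\mathbf 1_{[1,2]}(\sigma)f_1(x)$ and $\mathbf 1_{[-2,2]}(\sigma')f_2(y)$. This gives the bound $C2^j2^{-j(d+1)/2}$, which proves \eqref{eq:norm}.

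Now expand every letter with $a_t>0$, and integrate out the others. This gives
\begin{align}
2^{|\ba|}Q(\ba)=\sum_{\bs\in\calS(\bb,\ba)}\Upsilon(\bs),\qquad\Upsilon(\bs):=\iint\prod_{t:a_t>0}G^{(t)}_{s_t}(x_t,y_t)\,d\mu\,d\nu,
\end{align}
where $G^{(t)}_j$ are the kernels for $(b_t,a_t)$. Put $\tilde Q(\bs)=2^{\psi(\bs)}Q(\bs)$, and note that $|\bs|-\psi(\bs)=\sum_{t:s_t>0}b_t$. Let $e(\bs)$ be the number of $t$ with $a_t>0=s_t$. We bound each term in two ways. By \eqref{eq:point},
\begin{align}
2^{\psi(\ba)-|\ba|}|\Upsilon(\bs)|\le C^n\tilde Q(\bs).\label{eq:low}
\end{align}
For the second bound, let $J$ be the product of the densities $J_{s_t}$ over the letters with $a_t>0$. Summing over $\bs$-cells gives $\|J*\mu\|_\infty\le C^n2^{d|\bs|}\mu^*(\bs)$, and $\|J*\mu\|_1\le1$. So $\|J*\mu\|_2^2\le C^n2^{d|\bs|}\mu^*(\bs)$, and likewise for $\nu$. Norms on $L^2$ multiply under tensor products. Hence \eqref{eq:norm} and the hypothesis give
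\begin{align}
|\Upsilon(\bs)|\le C^n2^{(4d+1)Ne(\bs)}\,2^{-m|\bs|/2}\,2^{d|\bs|}\,2^{(\gamma-g(\bs))/2}=C^n2^{(4d+1)Ne(\bs)+\gamma/2+|\bs|-\psi(\bs)}.\label{eq:high}
\end{align}

Use \eqref{eq:high} when $e(\bs)\le n/k$ and \eqref{eq:low} otherwise. There are at most $(N+1)^n$ terms, and $|\bs|-\psi(\bs)\le|\ba|-\psi(\ba)$. Therefore
\begin{align}
\tilde Q(\ba)\le(CN)^n\max\Big\{2^{\gamma/2+(4d+1)Nn/k},\ \max_{\bs:\,e(\bs)>n/k}\tilde Q(\bs)\Big\}.
\end{align}
The hypothesis passes from $\ba$ to each $\bs\in\calS(\bb,\ba)$, so this bound can be iterated. Each iteration removes more than $n/k$ nonzero entries, so at most $k$ are needed. Thus $\tilde Q(\ba)\le(CN)^{nk}2^{\gamma/2+(4d+1)Nn/k}=2^{\gamma/2+O(\Delta)}$.
\end{proof}

\subsection{From Counts to Information Densities}
Lemma~\ref{lem:HL} needs separate bounds on $\mu$ and $\nu$, but $F(\bb,\ba)$ controls only the sum $\imath_A+\imath_B$. The next lemma splits the sum using few bits. It is a pointwise form of the greedy description of polymatroids due to Edmonds~\cite{Edmonds}.

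A \emph{profile} is a function $\theta(\bs)=\sum_t\theta_t(s_t)$ with each $\theta_t$ nondecreasing and $\theta_t(0)=0$. The function $g$ is a profile whose terms are at most $\Gamma:=(m+2)N$. Let $\Theta$ be the set of profiles whose terms take values in $\{0,\Gamma/k,2\Gamma/k,\ldots,\Gamma\}$. Then $|\Theta|\le(N+1)^{nk}=2^{O(\Delta)}$.

\begin{lemma}\label{lem:split}
There is a constant $C_1$ such that typically the following holds. For all $\bb$ and all admissible $\ba$, there are $\theta,\theta'\in\Theta$ with $\theta\le\imath_A+C_1\Delta$ and $\theta'\le\imath_B+C_1\Delta$ at every scale vector, and
\begin{align}
\min_{\calS(\bb,\ba)}(\theta+\theta'-g)\ge F(\bb,\ba)-O(\Delta).\label{eq:split}
\end{align}
\end{lemma}

\begin{proof}
Call $[A_t]_j$ the \emph{digit} $(t,j)$ of $A^n$, for $t\in[n]$ and $j\in[N]$. We say that it belongs to $\bs$ if $j\le s_t$. For each chain $\mathsf c=(\bs^1\le\cdots\le\bs^k)$ of scale vectors, fix an order of the digits in which those belonging to $\bs^i$ form an initial segment for every $i$. Give each digit a weight equal to its conditional self-information given all earlier digits. Let $\theta_{\mathsf c}(\bs)$ be the total weight of the digits belonging to $\bs$. This is a random profile, and the chain rule gives $\theta_{\mathsf c}(\bs^i)=\imath_A(\bs^i)$.

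For every $\bs$ we have $\bbE2^{\theta_{\mathsf c}(\bs)-\imath_A(\bs)}\le1$. Indeed, this expectation is a sum over digit strings. Each summand is the probability of the digits belonging to $\bs$, times the conditional probabilities of all other digits. Summing out those other digits in reverse order gives at most one. There are $2^{O(\Delta)}$ pairs $(\mathsf c,\bs)$. By (U), typically $\theta_{\mathsf c}\le\imath_A+C_1\Delta$ for every chain. The same holds for the profiles $\theta'_{\mathsf c}$ built from $B^n$.

Fix such an outcome, and fix $\bb$ and $\ba$. Consider any probability distribution on $\calS=\calS(\bb,\ba)$. For $u\in(0,1]$, let $\mathbf q(u)\in\calS$ be the vector of $u$-quantiles of its marginals. The mean of any profile $\theta$ under this distribution is $\int_0^1\theta(\mathbf q(u))\,du$. Take the chain $\bs^i=\mathbf q(i/k)$, and put $\bs^0=\mathbf 0$. By monotonicity, the mean of $\theta_{\mathsf c}+\theta'_{\mathsf c}-g$ is at least
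\begin{align}
\frac1k\sum_{i\in[k]}\big(\imath_A(\bs^{i-1})+\imath_B(\bs^{i-1})-g(\bs^i)\big)\ge F(\bb,\ba)-\frac{g(\bs^k)}k\ge F(\bb,\ba)-\frac{n\Gamma}k.
\end{align}
By the minimax theorem, some convex combination $(\theta,\theta')$ of the pairs $(\theta_{\mathsf c},\theta'_{\mathsf c})$ achieves this lower bound at every point of $\calS$.

It remains to round. The minimum over the product set $\calS$ is a sum of $n$ one-letter minima, each at most zero. So truncating the terms of $\theta$ and $\theta'$ at $\Gamma$ does not change it. Rounding the terms down to multiples of $\Gamma/k$ lowers it by at most $2n\Gamma/k=O(\Delta)$.
\end{proof}

\begin{lemma}\label{lem:density}
Typically, for all $\bb$ and all admissible $\ba$,
\begin{align}
\jmath(\ba)\ge\psi(\ba)+\tfrac12F(\bb,\ba)-O(\Delta).\label{eq:density}
\end{align}
\end{lemma}

\begin{proof}
Fix $\bb$, $\ba$ and $\theta,\theta'\in\Theta$. Let $\mathcal A$ be the set of values of $A^n$ at which $\theta(\bs)\le\imath_A(\bs)+C_1\Delta$ for all $\bs\le\ba$. Membership in $\mathcal A$ depends only on $[A^n]_\ba$. Let $\mu$ be the distribution of $A^n$ restricted to $\mathcal A$, without normalization. Define $\mathcal B$ and $\nu$ from $B^n$ and $\theta'$ in the same way. The hypothesis of Lemma~\ref{lem:HL} holds with
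\begin{align}
\gamma=2C_1\Delta-\min_{\calS(\bb,\ba)}(\theta+\theta'-g).
\end{align}
Summing over the pairs of $\ba$-cells $(c,c')$ that $(A^n,B^n)$ visits with positive probability, we obtain
\begin{align}
\bbE\big[2^{-\jmath(\ba)}\mathbf 1\{A^n\in\mathcal A,B^n\in\mathcal B\}\big]=\sum_{(c,c')}\mu(c)\nu(c')\le C^nQ(\ba)\le2^{\gamma/2-\psi(\ba)+O(\Delta)}.
\end{align}
The first inequality holds because, on $c\times c'$, each letter with $a_t>0$ lies within $(1+\sqrt{2d})2^{-a_t}$ of $\calZ$. There $\chi=1$ and $\varphi(2^{a_t}\Phi)\ge1/C$. The second is Lemma~\ref{lem:HL}.

There are $2^{O(\Delta)}$ choices of $(\bb,\ba,\theta,\theta')$. By (U), typically $\jmath(\ba)\ge\psi(\ba)-\gamma/2-O(\Delta)$ for every choice with $A^n\in\mathcal A$ and $B^n\in\mathcal B$. Lemma~\ref{lem:split} supplies such a choice with $\gamma\le-F(\bb,\ba)+O(\Delta)$.
\end{proof}

\subsection{Joint Entropy at All Scales}
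Let $c_t=[(A_t,B_t)]_\ell$, and let $h_t$ be the conditional self-information of $c_t$ given $c^{t-1}$. Define the \emph{deficiency} $\delta_t:=((2d-1)\ell-h_t)^+$.

\begin{lemma}\label{lem:joint}
We have $\bbE\sum_t\delta_t\le(2d-1)n\ell-H([A^n]_\ell,[B^n]_\ell)+O(n)$. Typically, for every scale vector $\bs$,
\begin{align}
\imath_{AB}(\bs)\ge\sum_{t:s_t>0}\big((2d-1)\min\{s_t,\ell\}-\delta_t\big)-O(\Delta).\label{eq:joint}
\end{align}
\end{lemma}

\begin{proof}
By (F1), $\bbE2^{h_t}\le C2^{(2d-1)\ell}$, so $\bbE(h_t-(2d-1)\ell)^+=O(1)$. Since $\bbE\sum_th_t=H(c^n)$, the first claim follows.

For the second, $\imath_{AB}$ is nondecreasing, so we may assume that all $s_t\le\ell$. Let $\calJ=\{t:s_t>0\}$, and let $p_\bs(c^n)$ be the probability of the pair of $\bs$-cells that contains $c^n$. Then
\begin{align}
\bbE\,2^{\sum_{t\in\calJ}h_t-\imath_{AB}(\bs)}=\sum_{c^n}p_\bs(c^n)\prod_{t\notin\calJ}\Pr\{c_t|c^{t-1}\}\le\prod_{t\in\calJ}C2^{(2d-1)(\ell-s_t)},
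\end{align}
where the sum is over the support. For the inequality, sum out the $c_t$ with $t\notin\calJ$ in reverse order, and then count the remaining cubes by (F1). Now apply (U) and use $h_t\ge(2d-1)\ell-\delta_t$.
\end{proof}

\subsection{Completion of the Proof}
Let $\jmath_\infty$ be the information density of $(A^n,B^n)$, so that $\bbE\jmath_\infty=I(A^n;B^n)$. For every $\bs$ we have $\bbE2^{\jmath(\bs)-\jmath_\infty}\le1$. By (U), typically $\jmath_\infty\ge\jmath(\bs)-O(\Delta)$ for all $\bs$. Fix an outcome at which this bound, \eqref{eq:density} and \eqref{eq:joint} all hold. They hold for all parameters at once, so we may choose $\bb$ and $\ba$ depending on the outcome. Put
\begin{align}
b_t:=\min\{\ell,\ j_0+\lceil\delta_t/d\rceil\},\qquad a_t:=\begin{cases}\lfloor\ell+(\kappa-1)(\ell-b_t)\rfloor,&b_t<\ell,\\0,&b_t=\ell.\end{cases}
\end{align}
Then $\ba$ is an admissible scale vector, and
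\begin{align}
\psi(\ba)\ge\kappa\sum_{t\in[n]}(\ell-b_t)-n\ge\kappa\sum_{t\in[n]}\Big(\ell-\frac{\delta_t}d\Big)-O(n).\label{eq:psi}
\end{align}

Suppose that $b_t<s\le a_t$. Then $\delta_t\le db_t$, and we claim that
\begin{align}
(2d-1)\min\{s,\ell\}\ge ds+mb_t.
\end{align}
For $s\le\ell$, this says that $s\ge b_t$. For $s>\ell$, it holds because $ds\le d\ell+d(\kappa-1)(\ell-b_t)$ and $d(\kappa-1)\le m$. This is the only place where $\kappa\le\kappa^*$ is essential. Each term of \eqref{eq:joint} is therefore at least $ds_t-b_t=(s_t-b_t)+ms_t$, which gives
\begin{align}
\imath_{AB}(\bs)\ge\psi(\bs)+m|\bs|-O(\Delta),\qquad\bs\in\calS(\bb,\ba).\label{eq:spread}
\end{align}

Let $\bs$ attain the minimum $F:=F(\bb,\ba)$. Then also $F(\bb,\bs)=F$, and
\begin{align}
F=\jmath(\bs)+\imath_{AB}(\bs)-2\psi(\bs)-m|\bs|\ge\tfrac12F-O(\Delta),
\end{align}
where we applied \eqref{eq:density} at $\bs$ together with \eqref{eq:spread}. Hence $F\ge-O(\Delta)$. Applying \eqref{eq:density} at $\ba$ now gives $\jmath_\infty\ge\psi(\ba)-O(\Delta)$.

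The remaining outcomes have probability $O(1/\ell)$. Since $\psi(\ba)\le2n\ell$ and $\bbE(-\jmath_\infty)^+\le\log(1+\bbE2^{-\jmath_\infty})\le1$, they cost only $O(n)$ in expectation. By \eqref{eq:psi} and Lemma~\ref{lem:joint},
\begin{align}
I(A^n;B^n)\ge\kappa\Big(n\ell-\frac{(2d-1)n\ell-H([A^n]_\ell,[B^n]_\ell)}d\Big)-O(\Delta),
\end{align}
which is \eqref{eq:entropy}.\hfill$\square$

\end{document}
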